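\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{observation}{Observation}
\newenvironment{pf}[1][]{\noindent\textbf{Proof}#1. }{\hfill$\Box$\medskip}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relt}{\mathbf{T}}
\newcommand{\relv}{\mathbf{V}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\us}{\mathsf{UnionSing}}
\newcommand{\mul}{\star}
\newcommand{\mx}[1]{\overline{#1}}

\begin{document}

\title{Tight Round Bounds for Singleton Arc Consistency\\
under Majority and 2-Semilattice Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
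A round of singleton arc consistency tests all variable-value pairs by arc
consistency and then deletes the values that failed. A single round is known as
peek arc consistency. We determine how many rounds are needed, in the worst case,
for two classes of finite constraint languages. For languages on $d\geq 2$
elements with a majority polymorphism, the answer is exactly $\lceil d/2\rceil$.
For even $d$, testing any fixed number of variables at once does not save a
round. For each finite 2-semilattice operation, either one round solves all
languages that it preserves, or one of these languages needs a number of rounds
linear in the number of variables. We characterize the dividing line
algebraically; for conservative operations it is given by one forbidden
subalgebra with four elements.
\end{quote}
\end{abstract}

\section{Introduction}

\subsection{Background}

An instance of the constraint satisfaction problem (CSP) can be presented as a
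pair $(\rela,\relb)$ of relational structures, the question being whether $\rela$
maps homomorphically to $\relb$. Fixing $\relb$, the \emph{constraint language},
gives the problem $\csp(\relb)$. Consistency methods are efficient tests that
reject only unsatisfiable instances. Such a method \emph{solves} $\csp(\relb)$ if
it rejects all unsatisfiable instances of this problem.

Chen, Dalmau and Gru{\ss}ien~\cite{CDG} compared four methods by the languages
that they solve: arc consistency (AC), look-ahead arc consistency
(LAAC)~\cite{CD}, peek arc consistency (PAC)~\cite{BC}, and singleton arc
consistency (SAC)~\cite{DB}. The last two share a basic step, the \emph{peek}:
set one variable to one value and run arc consistency. PAC makes every peek once.
SAC deletes the values whose peeks fail and starts over, until nothing changes.
Chen, Dalmau and Gru{\ss}ien separated PAC from SAC by a four-element language,
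and characterized the languages solved by SAC through an infinite sequence of
homomorphism tests. They also proved two tractability theorems: SAC solves every
language with a majority polymorphism, and every language preserved by a
conservative 2-semilattice whose strongly connected subalgebras are simple.

Kozik~\cite{Kozik} subsequently proved that SAC, and even a weaker method, solves
every language of bounded width. This is the largest possible class, so the
hypotheses of the two tractability theorems have been weakened as far as they can
be. It remains to ask how far their conclusions can be strengthened in the
direction of PAC. The distinction matters because the peeks of PAC are
independent and can be made in parallel~\cite{BC}, while each round of SAC waits
for the previous one. Sequential depth has been studied for arc consistency and
$k$-consistency~\cite{BV,Berkholz}; we know of no tight bounds for SAC on the two
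classes above.

\subsection{Contributions}

We count \emph{rounds}, where a round makes all peeks against the current sets of
values and performs the deletions afterwards (Section~\ref{sect:algorithms}). We
prove lower bounds in Section~\ref{sect:comparison} and matching upper bounds in
Section~\ref{sect:tractability}.

For majority languages on $d\geq 2$ elements, we show that exactly
$\lceil d/2\rceil$ rounds are needed in the worst case
(Theorems~\ref{thm:maj-lower} and~\ref{thm:maj-upper}). The majority theorem
of~\cite{CDG} thus fails for PAC already on three elements, and it fails for
every fixed number of rounds. The separation of PAC from SAC becomes an infinite
strict hierarchy. For even $d$, the lower bound holds even if a peek may set $k$
variables and all failed peeks are recorded as new constraints. One language
works for all $k$.

For 2-semilattice operations, we show that this hierarchy collapses. Every finite
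2-semilattice, conservative or not, is of one of three kinds
(Theorem~\ref{thm:trichotomy}): AC solves all of its languages; or PAC solves
them all, while AC and LAAC do not; or one of its languages needs $\Theta(n)$
rounds on instances with $n$ variables. The boundary of the third kind is
described by changing one identity in the algebraic characterization of LAAC. A
conservative 2-semilattice is of the third kind if and only if it contains the
four-element algebra used in~\cite{CDG} to separate PAC from SAC
(Corollary~\ref{cor:conservative}). That example is therefore the only minimal
one among conservative 2-semilattices.

Along the way, we show that the infinite sequence of tests characterizing SAC can
be replaced by its fourth member, and not by its third
(Theorem~\ref{thm:four}).

Our upper bounds build on earlier ideas. Dalmau and Krokhin~\cite{DK} and Barto,
Kozik and Willard~\cite{BKW} placed majority and near-unanimity languages in NL
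using a number of levels of consistency that depends only on the language. From
this line of work we take the idea of treating each variable at a level where its
set of values is stable; what we add for majority is the exact constant and the
lower bound. For 2-semilattices we use the structure theory of
Bulatov~\cite{Bulatov}.

\section{Preliminaries}

We write $[k]$ for $\{1,\ldots,k\}$ and $\pi_i$ for the projection onto
coordinate $i$.

\paragraph{Structures and instances.}
All structures have finite universes and finite signatures. In an instance
$(\rela,\relb)$, the elements of $A$ are \emph{variables} and those of $B$ are
\emph{values}. A tuple $(a_1,\ldots,a_k)\in R^{\rela}$ is a \emph{constraint},
also written $R(a_1,\ldots,a_k)$. A \emph{solution} is a homomorphism
$\rela\to\relb$. The structure $\pow(\relb)$ has the nonempty subsets of $B$ as
its elements, and $R^{\pow(\relb)}$ consists of the tuples
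$(\pi_1G,\ldots,\pi_kG)$ with $\emptyset\neq G\subseteq R^{\relb}$.

\paragraph{Polymorphisms.}
A relation is \emph{invariant} under an operation if it is closed under applying
the operation coordinatewise. An operation on $B$ is a \emph{polymorphism} of
$\relb$ if all relations of $\relb$ are invariant under it. It is
\emph{conservative} if it always returns one of its arguments. A \emph{majority}
operation satisfies $\mu(x,x,y)=\mu(x,y,x)=\mu(y,x,x)=x$. A relation invariant
under a majority operation is \emph{2-decomposable}~\cite{BP}: it contains a
tuple as soon as, on each set of at most two coordinates, the tuple agrees with
some member of the relation.

\paragraph{2-semilattices.}
A \emph{2-semilattice} $(B,\mul)$ is a finite nonempty set with a binary
operation satisfying
\[
x\mul x=x,\qquad x\mul y=y\mul x,\qquad x\mul(x\mul y)=x\mul y .
\]
A \emph{$\mul$-language} is a structure with universe $B$ having $\mul$ as a
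polymorphism. A \emph{subalgebra} is a nonempty subset closed under $\mul$. An
\emph{edge} is a pair $(b,c)$ of distinct elements with $b\mul c=c$. If $|B|>1$,
there is an edge: for $b\neq b'$, one of $(b,b\mul b')$ and $(b',b\mul b')$ is
one. The edges of a conservative 2-semilattice form a tournament.

\section{Algorithms}
\label{sect:algorithms}

In this section we recall what arc consistency computes, define rounds, and
sharpen the algebraic characterization of SAC.

\subsection{Arc Consistency}

Fix an instance $(\rela,\relb)$. A \emph{set system} $H$ assigns a possibly empty
set $H(a)\subseteq B$ to each variable $a$. A set system $h$ is \emph{inside} $H$
if $h(a)\subseteq H(a)$ for all $a$, and a partial assignment $f$ is inside $H$
if $f(a)\in H(a)$ wherever $f$ is defined.

\begin{definition}
A \emph{thread} is a homomorphism $\rela\to\pow(\relb)$. A partial assignment $f$
\emph{passes in} a set system $H$ if there is a thread $h$ inside $H$ with
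$h(a)=\{f(a)\}$ for all $a$ in the domain of $f$.
\end{definition}

Arc consistency, started from the sets $H(a)$, rejects exactly when there is no
thread inside $H$. It solves $\csp(\relb)$ if and only if
$\pow(\relb)\to\relb$~\cite{FV,DP}. About LAAC we need only that it solves
$\csp(\relb)$ if and only if there is a homomorphism
$l:\pow(\relb)\times\relb\to\relb$ with $l(\{b\},b')=b$ for all
$b,b'\in B$~\cite{CD,CDG}.

Three facts are immediate from the definitions. A thread consisting of singletons
gives a solution. A union of threads is a thread. If $f$ is a polymorphism and
$h_1,\ldots,h_m$ are threads, then
$a\mapsto\{f(b_1,\ldots,b_m)\mid b_i\in h_i(a)\}$ is a thread. In particular, if
there is a thread inside $H$ and all sets of $H$ are closed under $f$, then the
union of the threads inside $H$ is a thread whose sets are closed under $f$.

A \emph{forest over $\rela$} is a structure $\relt$ with a homomorphism
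$p:\relt\to\rela$ such that the incidence multigraph between the elements and the
constraints of $\relt$ has no cycles and no multiple edges. We call $u\in T$ a
\emph{node over} $p(u)$. A \emph{realization inside $H$} is a homomorphism
$s:\relt\to\relb$ with $s(u)\in H(p(u))$ for all $u$. The following lemma is a
standard form of tree duality~\cite{FV}.

\begin{lemma}
\label{lem:forest}
\begin{enumerate}
\item If $h$ is a thread, $u$ is a node over $a$ in a forest, and $b\in h(a)$,
then the forest has a realization inside $h$ that sends $u$ to $b$.
\item If every forest over $\rela$ has a realization inside $H$, then there is a
thread inside $H$.
\end{enumerate}
\end{lemma}

\begin{pf}
For (1), start at $u$, and at any node of each other component, and extend the
assignment one constraint at a time.

For (2), say that $b$ is \emph{excluded} at $a$ if some forest has a node over
$a$ that no realization inside $H$ sends to $b$. Let $h(a)\subseteq H(a)$ be the
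set of values not excluded at $a$. Take a node $u_a$ over $a$ and, for each
excluded value, glue to it a witnessing forest at the witnessing node. Every
realization inside $H$ of the resulting forest $\relt_a$ sends $u_a$ into $h(a)$,
so $h(a)\neq\emptyset$. Given a constraint $R(a_1,\ldots,a_k)$, take disjoint
copies of $\relt_{a_1},\ldots,\relt_{a_k}$ and impose $R$ on their distinguished
nodes. Let $G\subseteq R^{\relb}$ be the set of tuples that the realizations of
this forest inside $H$ take on these nodes. Then $\pi_iG\subseteq h(a_i)$, with
equality because no element of $h(a_i)$ is excluded.
\end{pf}

\subsection{Rounds of Singleton Arc Consistency}

\begin{definition}
For an instance $(\rela,\relb)$, define set systems $S^0,S^1,\ldots$ by
\[
S^0(a)=B,\qquad S^{t+1}(a)=\{b\in B\mid a\mapsto b \text{ passes in } S^t\}.
\]
We say that \emph{$r$ rounds reject} the instance if some set $S^r(a)$ is empty,
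and that \emph{$r$ rounds solve} $\csp(\relb)$ if they reject every unsatisfiable
instance.
\end{definition}

The sets decrease with $t$, never lose a value taken by a solution, and stabilize
within $|A||B|$ rounds. PAC rejects when one round does, and SAC rejects when
some number of rounds does. The SAC algorithm as written in~\cite{CDG} deletes a
value as soon as its peek fails. After $t$ passes of its outer loop, its sets are
inside $S^t$, so our upper bounds apply to it. Our lower bounds concern the
simultaneous rounds just defined.

We will also consider a stronger method. It sets up to $k$ variables at once, and
runs arc consistency on the instance together with all constraints learned in
earlier rounds.

\begin{definition}
\label{def:wide}
Let $k\geq 1$, and let $X,Y$ range over the nonempty sets of at most $k$
variables. Put $S^0_X=B^X$. An assignment $f\in B^X$ belongs to $S^{t+1}_X$ if
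there is a thread $h$ such that
\begin{itemize}
\item $h(a)=\{f(a)\}$ for all $a\in X$, and
\item for all $Y$, $a\in Y$ and $b\in h(a)$, some $g\in S^t_Y$ inside $h$ has
$g(a)=b$.
\end{itemize}
We say that \emph{$r$ rounds of $k$-ary peeks reject} the instance if some
$S^r_X$ is empty.
\end{definition}

For $k=1$ the two definitions agree.

\subsection{The Characterization of Singleton Arc Consistency}

Let $\us(\pow(\relb)^n)$ be the substructure of $\pow(\relb)^n$ induced by the
tuples $(S_1,\ldots,S_n)$ such that, for every $b\in S_1\cup\cdots\cup S_n$, some
$S_i$ equals $\{b\}$. It is shown in~\cite{CDG} that SAC solves $\csp(\relb)$ if
and only if $\us(\pow(\relb)^n)\to\relb$ for all $n$. Zhuk~\cite{Zhuk} gave a
related characterization by an infinite family of polymorphisms. Bounded width,
on the other hand, is characterized by identities of arity at most
four~\cite{KKVW}, and the sequence of tests turns out to stop at the same place.

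\begin{theorem}
\label{thm:four}
SAC solves $\csp(\relb)$ if and only if $\us(\pow(\relb)^4)\to\relb$. The
exponent $4$ cannot be replaced by $3$.
\end{theorem}

We use two known results. First, SAC solves exactly the languages of bounded
width~\cite{CDG,Kozik}. Second, if $\relb$ does not have bounded width, then
there is a prime $p$ such that every finite system of height one identities
satisfied by polymorphisms of $\relb$ is also satisfied by operations
$\sum_i\lambda_ix_i$ on $\mathbb{Z}_p$ with $\sum_i\lambda_i=1$ (Barto and
Kozik~\cite{BK}; see~\cite{survey} for this formulation). An identity has
\emph{height one} if each side is one operation symbol applied to variables.

\medskip
\begin{pf}
Let $F:\us(\pow(\relb)^4)\to\relb$ be a homomorphism; we show that $\relb$ has
bounded width. Put $f(x_1,\ldots,x_4)=F(\{x_1\},\ldots,\{x_4\})$. For $i\in[4]$
and $J\subseteq[4]\setminus\{i\}$ with $|J|\geq 2$, let $g_{i,J}$ be the ternary
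operation obtained by replacing $\{x_i\}$ with $\{x_j\mid j\in J\}$ in this
expression. All these operations are polymorphisms. For $g=g_{4,\{1,2,3\}}$ and
$g'=g_{4,\{2,3\}}$ we have
\[
g'(x,x,y)=g(x,x,y),\qquad g'(x,y,x)=g(x,y,x),\qquad g'(y,x,x)=f(y,x,x,x),
\]
and the corresponding identities hold for every permutation of the four
coordinates.

Suppose that this system is satisfied over $\mathbb{Z}_p$, and let
$\lambda_1,\ldots,\lambda_4$ be the coefficients of $f$. By the first two
identities, $g$ and $g'$ have the same third and second coefficients, and hence
the same first coefficient. By the last identity, this coefficient is
$\lambda_1$. By symmetry the coefficients of $g$ are
$\lambda_1,\lambda_2,\lambda_3$. They sum to $1$, so $\lambda_4=0$. By symmetry
again all $\lambda_i$ vanish, a contradiction. The converse implication is part
of the characterization in~\cite{CDG}.

Now let $\relb$ be any graph. In an element of $\us(\pow(\relb)^3)$, at least two
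coordinates are singletons. Map the element to the member of its first singleton
coordinate, and note that this value lies in its first coordinate. Consider two
adjacent elements. If one of them has a singleton as first coordinate, their
images are adjacent by the first coordinate; otherwise, they are adjacent by the
second. Thus $\us(\pow(\relb)^3)\to\relb$. This applies to the triangle, which
does not have bounded width.
\end{pf}

\section{Strength Comparison}
\label{sect:comparison}

We now construct languages that need many rounds, first with a majority
polymorphism and then with a 2-semilattice polymorphism.

\subsection{Majority operations}

\begin{theorem}
\label{thm:maj-lower}
For every $d\geq 2$ there is a structure $\relb_d$ on $d$ elements, having binary
relations and a conservative majority polymorphism, such that:
\begin{enumerate}
\item $\lceil d/2\rceil-1$ rounds do not solve $\csp(\relb_d)$;
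\item if $d$ is even, then for every $k$ there is an unsatisfiable instance of
$\csp(\relb_d)$ that $d/2-1$ rounds of $k$-ary peeks do not reject.
\end{enumerate}
\end{theorem}

As the polymorphism is conservative, all constants can be added to the language.
The instances will be cycles whose variables carry smaller cycles. A cycle is
contradictory only after all cycles attached to it have lost two values, and each
peek overlooks one of them.

\paragraph{The language.}
The universe is $[d]$. Put $m=\lceil d/2\rceil$. The \emph{rank} of a value $b$
is $\lceil b/2\rceil$, and $L_j$ is the set of values of rank $j$; in particular
$L_0=\emptyset$. For $1\leq j\leq\lfloor d/2\rfloor$, let $\sigma_j$ exchange the
two elements of $L_j$ and fix all other values. For these $j$, the structure
$\relb_d$ has the relations
\begin{align*}
P_j&=\{(b,b)\mid b\text{ has rank at least }j\}\cup(L_j\times L_{j-1}),\\
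Q_j&=\{(b,\sigma_j(b))\mid b\text{ has rank at least }j\}\cup(L_j\times L_{j-1}).
\end{align*}
If $d$ is odd, so that $L_m=\{d\}$, it also has the relation
$Z=(L_{m-1}\cup\{d\})^2\setminus\{(d,d)\}$.

Let $\mu(x,y,z)$ be the repeated value if two arguments are equal, and the
leftmost argument of least rank otherwise. This is a conservative majority
operation.

\begin{lemma}
The operation $\mu$ is a polymorphism of $\relb_d$.
\end{lemma}

\begin{pf}
Take three pairs from $P_j$, or three from $Q_j$, and call a pair \emph{special}
if it lies in $L_j\times L_{j-1}$. If none is special, use that $\mu$ is
conservative and commutes with $\sigma_j$. If two pairs are equal, then $\mu$
returns that pair. In the remaining case, some pair is special, and the
non-special pairs differ from one another in both coordinates. The least rank
among the first coordinates is then $j$, and no value of higher rank is repeated,
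so $\mu$ returns an element of $L_j$. In the same way it returns an element of
$L_{j-1}$ on the second coordinates.

On $L_{m-1}\cup\{d\}$, for odd $d$, the operation $\mu$ returns $d$ only if two
arguments equal $d$. So it produces $(d,d)$ from three pairs only if one of them
is $(d,d)$, and $Z$ is invariant.
\end{pf}

\paragraph{The instance.}
Fix $k\geq 1$, with $k=1$ if $d$ is odd, and put $N=k+1$. We define
\emph{gadgets} by induction. A gadget of level $0$ is a single variable, its
\emph{root}. For $1\leq j\leq\lfloor d/2\rfloor$, a gadget of level $j$ consists
of $N$ disjoint gadgets of level $j-1$, its \emph{children}, with roots
$y_1,\ldots,y_N$, together with new variables $x_1,\ldots,x_N$ and the cycle of
constraints
\[
P_j(x_i,y_i)\quad(i\in[N]),\qquad P_j(x_{i+1},y_i)\quad(i\in[N-1]),\qquad
Q_j(x_1,y_N).
\]
Its root is $x_1$. If $d$ is odd, a gadget of level $m$ consists of two disjoint
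children of level $m-1$ and the constraint $Z$ on their roots. Let $\rela$ be a
gadget of level $m$. We use the same letter for a gadget and for its set of
variables.

\begin{lemma}
\label{lem:unsat}
The instance $(\rela,\relb_d)$ is unsatisfiable.
\end{lemma}

\begin{pf}
We show by induction on $j\leq\lfloor d/2\rfloor$ that any solution of a gadget
of level $j$ gives the root a value of rank greater than $j$. This is clear for
$j=0$. For $j\geq 1$, all $y_i$ have rank at least $j$, so no constraint of the
cycle uses a special pair. All variables of the cycle therefore take one value
$b$, of rank at least $j$, with $\sigma_j(b)=b$. Its rank thus exceeds $j$.

If $d$ is even, we are done since no value has rank greater than $m$. If $d$ is
odd, both children of $\rela$ have the value $d$ at their roots, which violates
$Z$.
\end{pf}

Let $G$ be one of the gadgets of level $t\in[m-1]$ from which $\rela$ is built. A
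constraint not belonging to $G$ has at most one variable in $G$, namely the root.
A \emph{$G$-assignment} is a map $s:A\setminus G\to[d]$ that satisfies all
constraints not belonging to $G$, whichever value of $L_t$ is given to the root
of $G$. Let $\hat s$ be the set system that is $\{s(a)\}$ at each $a\notin G$ and
$L_t$ on $G$. For $j\leq t$, both $P_j$ and $Q_j$ contain the graph of a
permutation of $L_t$. Hence $\hat s$ is a thread.

\begin{lemma}
\label{lem:descend}
\begin{enumerate}
\item Let $G$ have level $t$ with $2\leq t\leq m-1$, let $s$ be a $G$-assignment,
and let $G'$ be a child of $G$. For every $a\notin G'$ and $b\in\hat s(a)$ there
is a $G'$-assignment $s'$ inside $\hat s$ with $s'(a)=b$.
\item If $m\geq 2$, there is a $G'$-assignment for each child $G'$ of $\rela$.
\end{enumerate}
\end{lemma}

\begin{pf}
For (1), deleting the root of $G'$ turns the cycle of $G$ into a path. Assign
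values from $L_t$ along this path, keeping the value across $P_t$ and changing it
across $Q_t$. On each child other than $G'$, give all variables the value of its
root. This satisfies the constraints of that child, since $(c,c)\in P_j\cap Q_j$
for $c\in L_t$ and $j<t$. The two constraints of the cycle at the root of $G'$
hold for any value of $L_{t-1}$ at that root. Together with $s$, we obtain a
$G'$-assignment inside $\hat s$. Applying $\sigma_t$ on $G\setminus G'$ gives a
second one, and one of the two sends $a$ to $b$.

For (2), use the same construction with $G=\rela$ if $d$ is even. If $d$ is odd,
give the value $d$ to all variables of the other child.
\end{pf}

\begin{pf}[ (Theorem~\ref{thm:maj-lower})]
By Lemma~\ref{lem:unsat}, it suffices to show that $m-1$ rounds of $k$-ary peeks
do not reject $\rela$. This is trivial for $m=1$. For $m\geq 2$, we prove the
following by induction on $t\in[m-1]$:
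\begin{quote}
If $G$ has level $t$, $s$ is a $G$-assignment, and $X$ is a nonempty set of at
most $k$ variables disjoint from $G$, then $s|_X\in S^t_X$.
\end{quote}
We check Definition~\ref{def:wide} for the thread $\hat s$. The first condition
is clear, and so is the second when $t=1$. Let $t\geq 2$, and let $Y$, $a\in Y$
and $b\in\hat s(a)$ be given. Since $G$ has $k+1$ disjoint children, one of them,
$G'$, is disjoint from $Y$. Take $s'$ from Lemma~\ref{lem:descend}(1). By
induction $s'|_Y\in S^{t-1}_Y$, as required.

Finally, every set $X$ of at most $k$ variables is disjoint from some child of
$\rela$. By Lemma~\ref{lem:descend}(2), no set $S^{m-1}_X$ is empty.
\end{pf}

\subsection{2-semilattice operations}

Fix a 2-semilattice $(B,\mul)$. Given a map
$l:(\pow(B)\setminus\{\emptyset\})\times B\to B$, a nonempty set
$G\subseteq B^k$ and a tuple $t\in B^k$, we write
\[
l(G,t)=(l(\pi_1G,t_1),\ldots,l(\pi_kG,t_k)).
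\]

\begin{definition}
A \emph{weak look-ahead map} for $(B,\mul)$ is a map $l$ as above such that
\begin{itemize}
\item $l(\{b\},b')=b\mul b'$ for all $b,b'\in B$, and
\item $l(G,t)\in R$ whenever $R$ is invariant under $\mul$,
$\emptyset\neq G\subseteq R$ and $t\in R$.
\end{itemize}
\end{definition}

The second condition says that $l$ is a homomorphism
$\pow(\relb)\times\relb\to\relb$ for every $\mul$-language $\relb$. The first
takes the place of the identity $l(\{b\},b')=b$ that characterizes LAAC.

\begin{theorem}
\label{thm:two-lower}
Suppose that the 2-semilattice $(B,\mul)$ has no weak look-ahead map. Then there
is a $\mul$-language that has, for every $N\geq 1$, an unsatisfiable instance
with at most $2^{|B|}|B|N$ variables that $N-1$ rounds do not reject.
\end{theorem}

A one-element 2-semilattice has a weak look-ahead map, and AC solves all of its
languages. So we assume in the rest of this section that $|B|>1$, and fix an
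edge, which we call $(0,1)$. If $R\subseteq B^k$ is invariant under $\mul$, then
so is
\[
R^+=(\{0\}\times R)\cup(\{1\}\times B^k).
\]

\begin{pf}
Only finitely many maps $l$ satisfy $l(\{b\},b')=b\mul b'$. For each, choose an
invariant relation on which it violates the second condition. Let $\relb_0$ be
the structure with these relations, and put $\relv=\pow(\relb_0)\times\relb_0$.
Thus no homomorphism $\relv\to\relb_0$ sends every $(\{b\},b')$ to $b\mul b'$.

Our language consists of $\{0\}$, $\{1\}$, the relations $R^+$ for $R$ in
$\relb_0$, and the relations
\[
K_{b,b'}=\{(0,b'),\ (0,b\mul b'),\ (1,b\mul b')\}\qquad(b,b'\in B).
\]
The latter are invariant because $b'\mul(b\mul b')=b\mul b'$. The instance has
variables $u_0,\ldots,u_N$ and $N$ disjoint copies $V_1,\ldots,V_N$ of $V$. We
write $v^i$ for the copy of $v$ in $V_i$. The constraints are $u_0=0$, $u_N=1$
and, for each $i\in[N]$,
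\begin{itemize}
\item $R^+(u_{i-1},v_1^i,\ldots,v_k^i)$ for each constraint $R(v_1,\ldots,v_k)$
of $\relv$, and
\item $K_{b,b'}(u_i,(\{b\},b')^i)$ for all $b,b'\in B$.
\end{itemize}
A solution would have $u_{i-1}=0$ and $u_i=1$ for some $i$. On $V_i$ it would
then give a homomorphism $\relv\to\relb_0$ of the excluded kind. So the instance
is unsatisfiable.

The maps $(S,b')\mapsto S$ and $(S,b')\mapsto\{b'\}$ are threads of
$(\relv,\relb_0)$. Hence so is $g(S,b')=\{b\mul b'\mid b\in S\}$. For $j\in[N]$,
say that a set system of our instance has \emph{type $j$} if it assigns
\begin{itemize}
\item $\{0\}$ to $u_i$ for $i<j$, and $\{1\}$ to $u_i$ for $i\geq j$;
\item $\{b'\}$ to $(S,b')^i$ for $i<j$;
\item $g(v)$ to $v^j$; and
\item an arbitrary one-element subset of $g(v)$ to $v^i$ for $i>j$.
\end{itemize}
Every such system is a thread. Indeed, the $R^+$-constraints hold on $V_i$ by the
threads of $(\relv,\relb_0)$ just mentioned if $i\leq j$, and because $u_{i-1}=1$
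if $i>j$. The $K_{b,b'}$-constraint uses the pair $(0,b')$ if $i<j$, and the pair
$(1,b\mul b')$ if $i\geq j$.

We claim that all threads of type greater than $t$ are inside $S^t$. This is
trivial for $t=0$. Assume it for $t$, let $h$ have type $j>t+1$, and let
$c\in h(a)$. If $a\notin V_j$, then $h(a)=\{c\}$. If $a\in V_j$, then some thread
of type $j-1$ sends $a$ to $\{c\}$. In both cases $a\mapsto c$ passes in $S^t$,
so $h$ is inside $S^{t+1}$. In particular, the thread of type $N$ is inside
$S^{N-1}$.
\end{pf}

The relations $R^+$ also show that LAAC gains nothing over AC at the level of
2-semilattice operations.

\begin{prop}
\label{prop:laac}
If some $\mul$-language is not solved by AC, then some $\mul$-language is solved
by neither AC nor LAAC.
\end{prop}

\begin{pf}
Suppose that AC does not solve $\csp(\relb)$, and expand $\relb$ by $R^+$ for
each of its relations $R$. AC does not solve the expansion. Suppose that LAAC
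does, with witnessing homomorphism $l$. For $\emptyset\neq G\subseteq R$, apply
$l$ to $\{0\}\times G\subseteq R^+$ and $(1,0,\ldots,0)\in R^+$. The result has
first entry $l(\{0\},1)=0$, so $(l(\pi_1G,0),\ldots,l(\pi_kG,0))\in R$. Thus
$S\mapsto l(S,0)$ is a homomorphism $\pow(\relb)\to\relb$, a contradiction.
\end{pf}

\section{Tractability via few rounds}
\label{sect:tractability}

\subsection{Majority operations}

The following theorem matches Theorem~\ref{thm:maj-lower}.

\begin{theorem}
\label{thm:maj-upper}
Let $\relb$ be a structure on $d$ elements with a majority polymorphism. Then
$r=\lceil d/2\rceil$ rounds solve $\csp(\relb)$. Moreover, if $r$ rounds do not
reject an instance, then every $b\in S^r(a)$ is the value of $a$ in some
solution.
\end{theorem}

Let $\mu$ be the majority polymorphism, and fix an instance.

\begin{lemma}
\label{lem:extend}
Let $H$ be a set system whose sets are closed under $\mu$. Suppose that $f$
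passes in $H$ by way of the thread $h$. If $c\in h(z)$ and $z\mapsto c$ passes in
$H$, then the extension $f'$ of $f$ by $z\mapsto c$ passes in $H$.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:forest}(2), it suffices to show that every forest has a
realization inside $H$ that agrees with $f'$ at all nodes over the domain of
$f'$. The realizations inside $H$ form a relation invariant under $\mu$, and so
do their restrictions to these nodes. By 2-decomposability, it is enough to
obtain agreement at any one or two of the nodes. If all the chosen nodes lie over
$z$, realize the forest inside a thread witnessing that $z\mapsto c$ passes.
Otherwise at most one of them lies over $z$, and Lemma~\ref{lem:forest}(1) gives
a suitable realization inside $h$.
\end{pf}

\begin{pf}[ (Theorem~\ref{thm:maj-upper})]
Suppose that all sets $S^r(z)$ are nonempty. By induction on $t$, the sets of
$S^t$ are closed under $\mu$: apply $\mu$ to three witnessing threads. Since
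$2r\geq d$, no variable loses two values in each of the first $r$ rounds. So for
each variable $z$ we can choose $t(z)\in\{0,\ldots,r-1\}$ with
\[
|S^{t(z)}(z)\setminus S^{t(z)+1}(z)|\leq 1 .
\]

Let $b\in S^r(a)$, and start with the assignment $f:a\mapsto b$, which passes in
$S^{r-1}$. We extend $f$ to the other variables $z$ in order of nonincreasing
$t(z)$, so that after $z$ is treated, $f$ passes in $S^{t(z)}$.

When we reach $z$, the assignment $f$ passes in $S^t$ for some $t\geq t(z)$, and
hence in $S^{t(z)}$. Let $h$ be a witnessing thread. If $h(z)=\{c\}$, extend $f$
by $z\mapsto c$; the same thread is a witness. Otherwise $h(z)$ contains two
elements of $S^{t(z)}(z)$, and so contains some $c\in S^{t(z)+1}(z)$. Then
$z\mapsto c$ passes in $S^{t(z)}$, and Lemma~\ref{lem:extend} applies. In the end
$f$ is a total assignment that passes, that is, a solution.
\end{pf}

\begin{corollary}
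For every $r\geq 1$, the problem $\csp(\relb_{2r+1})$ is solved by $r+1$ rounds
and not by $r$ rounds. No majority language with fewer elements has this
property.
\end{corollary}

\subsection{2-semilattice operations}

We now prove that, whenever the linear lower bound of
Theorem~\ref{thm:two-lower} does not apply, one round is enough.

\begin{theorem}
\label{thm:two-upper}
If a 2-semilattice $(B,\mul)$ has a weak look-ahead map, then PAC solves
$\csp(\relb)$ for every $\mul$-language $\relb$.
\end{theorem}

We begin with the algebra that we need. An \emph{ideal} of a 2-semilattice $C$ is
a nonempty set $U\subseteq C$ with $U\mul C\subseteq U$; equivalently, no edge
leaves $U$. Any two ideals meet, so there is a least ideal $\mx{C}$. It is the
unique strongly connected component that no edge leaves. Thus $C$ is
\emph{strongly connected} exactly when $C=\mx{C}$, and $\mx{C}$ is always a
strongly connected subalgebra. Products of strongly connected 2-semilattices are
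strongly connected. Under a surjective homomorphism, images and preimages of
ideals are ideals, which gives the following.

\begin{observation}
\label{obs:onto}
A surjective homomorphism $C\to C'$ maps $\mx{C}$ onto $\mx{C'}$.
\end{observation}

A subalgebra of a product is \emph{subdirect} if it projects onto every factor.
We call $Q$ \emph{simple} if $|Q|>1$ and every homomorphism from $Q$ is injective
or constant. Every 2-semilattice with more than one element maps onto a simple
one. We use the following result in the form recorded in~\cite{CDG}.

\begin{prop}[{Bulatov~\cite[Proposition 3.1]{Bulatov}}]
\label{prop:bulatov}
A subdirect product of simple strongly connected 2-semilattices is strongly
connected.
\end{prop}

The next two lemmas are also essentially due to Bulatov~\cite{Bulatov}; see
Brady~\cite{Brady} for an exposition. We include proofs of the versions that we
use.

\begin{lemma}
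\label{lem:linked}
Let $R\subseteq C\times C'$ be subdirect, with $C$ and $C'$ strongly connected.
Either $R=C\times C'$, or there are homomorphisms $\beta,\beta'$ from $C,C'$ onto
a simple 2-semilattice such that $\beta(c)=\beta'(c')$ for all $(c,c')\in R$. In
particular, if $C'$ is simple, then $R$ is $C\times C'$ or the graph of a map
$C\to C'$.
\end{lemma}

\begin{pf}
View $R$ as a bipartite graph. Walks of equal length can be multiplied
coordinatewise, so the connected components form a common quotient of $C$ and
$C'$. If there are several components, map this quotient onto a simple one. It
remains to show that a connected $R$ equals $C\times C'$. We use induction on
$|C|+|C'|$; the case $|C|=1$ is trivial.

Let $N_0$ consist of one element of $C$, and let $N_{i+1}$ be the set of
neighbors of $N_i$. These are subalgebras, and $N_i\subseteq N_{i+2}$. Let
$j\geq 1$ be least such that $N_j$ is a whole side of the graph. Exchanging the
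sides if necessary, assume that $N_j=C'$ and $K=N_{j-1}\subsetneq C$. Then
$R_1=R\cap(K\times C')$ is connected and subdirect in $K\times C'$.

Let $W$ be the algebra of walks of length $2n$ in $R_1$ that start in $C'$. For
large $n$, the two endpoints map $W$ onto $C'\times C'$. By
Observation~\ref{obs:onto}, the walks in $\mx{W}$ still join any two elements of
$C'$, and their entries from $K$ lie in $\mx{K}$. So $R\cap(\mx{K}\times C')$ is
connected and subdirect, and by induction $\mx{K}\times C'\subseteq R$.

The set $U$ of elements of $C$ adjacent to all of $C'$ is therefore nonempty. Let
$c\in U$ and $e\in C$. Since $(c\mul e)\mul c=c\mul e$, the neighbors of
$c\mul e$ form an ideal of $C'$, so $c\mul e\in U$. Thus $U$ is an ideal of $C$,
and $U=C$.
\end{pf}

Call two homomorphisms $\alpha,\psi$ with domain $M$ \emph{independent} if
$(\alpha,\psi)$ maps $M$ onto $\alpha(M)\times\psi(M)$.

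\begin{lemma}
\label{lem:indep}
Let $\alpha_1,\ldots,\alpha_k$ and $\psi_1,\ldots,\psi_m$ be homomorphisms from a
strongly connected 2-semilattice $M$. If each $\alpha_i$ is independent of each
$\psi_j$, then $\alpha=(\alpha_1,\ldots,\alpha_k)$ is independent of
$\psi=(\psi_1,\ldots,\psi_m)$.
\end{lemma}

\begin{pf}
We first show that, if $S\subseteq C_1\times C_2$ is subdirect and strongly
connected, then a homomorphism $\chi$ from $S$ onto a simple $Q$ factors through
$\pi_1$ or $\pi_2$. Suppose not. By Lemma~\ref{lem:linked}, $(\pi_i,\chi)$ maps
$S$ onto $C_i\times Q$ for $i=1,2$. Take an edge $(q,q')$ of $Q$, and choose
$(c,e),(c'',e)\in S$ with images $q,q'$. Put $c'=c\mul c''$. Then $c'\mul c=c'$
and $\chi(c',e)=q'$. Choose $(c',e')\in S$ with image $q$. We have
\[
(c',e')\mul(c,e)=(c',e'\mul e)=(c',e')\mul(c',e).
\]
Applying $\chi$ gives $q=q\mul q'=q'$, a contradiction.

Now suppose that $\alpha$ and $\psi$ are not independent. By
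Lemma~\ref{lem:linked}, some homomorphism $\chi$ from $M$ onto a simple algebra
factors through both. By the previous paragraph and induction, $\chi$ factors
through some $\alpha_i$ and through some $\psi_j$. As these are independent,
$\chi$ is constant, a contradiction.
\end{pf}

We next record what a weak look-ahead map does to ideals and to threads.

\begin{lemma}
\label{lem:l}
Let $l$ be a weak look-ahead map for $(B,\mul)$.
\begin{enumerate}
\item If $U$ is an ideal of a subalgebra $R$ of $B^k$ and $t\in R$, then
$l(U,t)\in U$.
\item Let $\varphi$ be a homomorphism from a subalgebra $C$ of $B$. If $\varphi$
has the constant value $q$ on a nonempty set $S\subseteq C$, then
$\varphi(l(S,c))=q\mul\varphi(c)$ for all $c\in C$.
\item If $g,h$ are threads of an instance over a $\mul$-language, then so is the
set system $l[g,h]$ given by $a\mapsto\{l(g(a),c)\mid c\in h(a)\}$. It is a
singleton wherever $h$ is.
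\end{enumerate}
\end{lemma}

\begin{pf}
For (1), we may assume that there is an edge $(0,1)$. The relation
$(\{0\}\times R)\cup(\{1\}\times U)$ is invariant. Apply $l$ to its subset
$\{1\}\times U$ and its element $(0,t)$; the first entry of the result is
$1\mul 0=1$.

For (2), choose $e\in S$. The kernel of $\varphi$ is an invariant relation. Apply
$l$ to its subset $S\times\{e\}$ and its element $(c,c)$; the result is
$(l(S,c),e\mul c)$.

For (3), if $G,G'\subseteq R^{\relb}$ witness a constraint for $g,h$
respectively, then $\{l(G,t)\mid t\in G'\}$ witnesses it for $l[g,h]$.
\end{pf}

\begin{pf}[ (Theorem~\ref{thm:two-upper})]
Let $l$ be a weak look-ahead map, and let $(\rela,\relb)$ be an instance that PAC
does not reject. Call a thread $E$ \emph{good} if all its sets are subalgebras
and, for every variable $y$, some thread $h_y$ inside $E$ is a singleton at $y$.
The union of all threads is good. Let $E$ be a minimal good thread. We show that
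all its sets are singletons, so that it gives a solution.

\emph{Step 1: each $E(a)$ is strongly connected.}
Put $\mx{E}(a)=\mx{E(a)}$. For each constraint $R(a_1,\ldots,a_k)$, the algebra
$R^{\relb}\cap(E(a_1)\times\cdots\times E(a_k))$ projects onto each $E(a_i)$, so
its least ideal projects onto each $\mx{E}(a_i)$. Hence $\mx{E}$ is a thread. By
Lemma~\ref{lem:l}(1,3), the thread $l[\mx{E},h_y]$ is inside $\mx{E}$ and is a
singleton at $y$. So $\mx{E}$ is good, and $E=\mx{E}$ by minimality.

Suppose now that $|E(x)|>1$ for some variable $x$. Let $\varphi$ be a
homomorphism from $E(x)$ onto a simple algebra $Q$, which is then strongly
connected. For $q\in Q$, let $E_q$ be the set system obtained from $E$ by
replacing $E(x)$ with the subalgebra $\varphi^{-1}(q)$. Define
\begin{align*}
F&=\{q\in Q\mid\text{there is a thread inside }E_q\},\\
F_y&=\{q\in Q\mid\text{some thread inside }E_q\text{ is a singleton at }y\}
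\qquad(y\in A).
\end{align*}
Our aim is to find an element common to all $F_y$. Call $y$ \emph{tied} if there
are a forest, nodes $u$ over $x$ and $v$ over $y$, and a map $\chi:E(y)\to Q$,
such that $\varphi(s(u))=\chi(s(v))$ for every realization $s$ inside $E$.

\emph{Step 2: if $y$ is tied, then $F_y\neq\emptyset$.}
Let $h_y(y)=\{b\}$. For each $c\in h_y(x)$, the witnessing forest has a
realization inside $h_y$ that sends $u$ to $c$. It sends $v$ to $b$, so
$\varphi(c)=\chi(b)$. Thus $h_y$ is inside $E_{\chi(b)}$. The variable $x$ is
itself tied, by a one-node forest, so we also have $F\neq\emptyset$.

\emph{Step 3: if $y$ is not tied, then $F_y=F$.}
Let $q\in F$. Consider any forest, and let $u_1,\ldots,u_m$ be its nodes over $x$
and $v_1,\ldots,v_k$ its nodes over $y$. Adding isolated nodes, we may assume
that $m,k\geq 1$. Let $W$ be the algebra of its realizations inside $E$, and
define homomorphisms from $W$ by
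\[
\alpha_i(s)=s(v_i),\qquad\psi_j(s)=\varphi(s(u_j)).
\]
By Lemma~\ref{lem:forest}(1), the image of $(\alpha_i,\psi_j)$ is subdirect in
$E(y)\times Q$. It is not the graph of a map, because $y$ is not tied. By
Lemma~\ref{lem:linked} it is all of $E(y)\times Q$, and by
Observation~\ref{obs:onto} the image of $\mx{W}$ is the same. Now
Lemma~\ref{lem:indep} shows that $\alpha=(\alpha_1,\ldots,\alpha_k)$ and
$\psi=(\psi_1,\ldots,\psi_m)$ are independent on $\mx{W}$.

The algebra $\psi(W)$ is subdirect in $Q^m$, and contains $(q,\ldots,q)$ because
$q\in F$. By Proposition~\ref{prop:bulatov} and Observation~\ref{obs:onto} it
equals $\psi(\mx{W})$. The algebra $\alpha(W)$ contains a constant tuple $t$,
obtained by realizing the forest inside $h_y$. Its least ideal is
$U=\alpha(\mx{W})$, and every projection of $U$ onto one coordinate is $E(y)$. So
$l(U,t)$ is a constant tuple, and it lies in $U$ by Lemma~\ref{lem:l}(1). By
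independence, the forest has a realization inside $E_q$ that is constant on the
nodes over $y$.

One constant $b$ works for all forests. Otherwise, choose for each value a forest
on which it fails, and apply the above to their disjoint union. By
Lemma~\ref{lem:forest}(2), $y\mapsto b$ passes in $E_q$, so $q\in F_y$.

\emph{Step 4: the sets $F_y$ have a common element.}
Multiplying threads shows that $F$ is a subalgebra of $Q$. By Steps 2 and 3, each
$F_y$ is a nonempty subset of $F$. Let $q\in F$ and $q'\in F_y$ be witnessed by
threads $g$ and $h$. The thread $l[g,h]$ is a singleton at $y$, and it is inside
$E$ because the sets of $E$ are invariant. By Lemma~\ref{lem:l}(2) it is inside
$E_{q\mul q'}$. Thus each $F_y$ is an ideal of $F$, and contains $\mx{F}$.

Take $q\in\mx{F}$. The union of all threads inside $E_q$ is good, and it is
strictly smaller than $E$ at $x$. This contradicts the minimality of $E$.
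\end{pf}

We can now state the classification.

\begin{theorem}
\label{thm:trichotomy}
For every finite 2-semilattice $(B,\mul)$, exactly one of the following holds.
\begin{enumerate}
\item AC solves every $\mul$-language.
\item PAC solves every $\mul$-language, and some $\mul$-language is solved by
neither AC nor LAAC.
\item For some $\mul$-language, the number of rounds needed to reject all
unsatisfiable instances with at most $n$ variables is $\Theta(n)$.
\end{enumerate}
The third case holds if and only if $(B,\mul)$ has no weak look-ahead map.
\end{theorem}

\begin{pf}
The cases are mutually exclusive. If there is a weak look-ahead map, then (1) or
(2) holds by Theorem~\ref{thm:two-upper} and Proposition~\ref{prop:laac}. If
there is none, Theorem~\ref{thm:two-lower} gives the lower bound in (3). For the
upper bound, $\mul$-languages have bounded width~\cite{Bulatov} and so are solved
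by SAC~\cite{Kozik}, which stabilizes within $|B|n$ rounds.
\end{pf}

Let $D$ be the conservative 2-semilattice on $\{0,1,2,3\}$ with edges $(1,2)$,
$(2,3)$, $(3,1)$ and $(0,1)$, $(0,2)$, $(0,3)$. This is the algebra used
in~\cite{CDG} to separate PAC from SAC.

\begin{corollary}
\label{cor:conservative}
A conservative 2-semilattice falls under case (1) of
Theorem~\ref{thm:trichotomy} if its tournament has no directed triangle, under
case (3) if it has a subalgebra isomorphic to $D$, and under case (2) otherwise.
\end{corollary}

\begin{pf}
A tournament without directed triangles is transitive, and $\mul$ is then the
maximum of a linear order. The map $S\mapsto\max S$ shows that AC solves every
$\mul$-language. If the edges $G=\{(1,2),(2,3),(3,1)\}$ form a directed triangle,
then $G$ is an invariant relation. The instance $G(a,a)$ has a thread and no
solution, so (1) fails.

Suppose that $D$ is a subalgebra and that $l$ is a weak look-ahead map. The
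relation $G\cup\{(0,0)\}$ is invariant, being the graph of an automorphism of
$D$. It contains $l(G,(0,0))=(c,c)$, where $c=l(\{1,2,3\},0)$, so $c=0$. This
contradicts Lemma~\ref{lem:l}(1), as $\{1,2,3\}$ is an ideal of $D$. Hence (3)
holds.

Suppose that no subalgebra is isomorphic to $D$. For each $b'$, the set
$B\mul b'$ consists of $b'$ and its out-neighbors. It contains no directed
triangle, so $\mul$ is associative on it. Let $l(S,b')$ be the product of the
elements $b\mul b'$ with $b\in S$; order and repetitions do not matter. Then
$l(\{b\},b')=b\mul b'$, and
\[
l(\{g_1,\ldots,g_n\},t)=(\cdots((g_1\mul t)\mul(g_2\mul t))\cdots)\mul(g_n\mul t)
\]
for all tuples $g_1,\ldots,g_n,t$. So $l$ is a weak look-ahead map, and (3)
fails.
\end{pf}

All three cases occur among the algebras covered by the 2-semilattice theorem
of~\cite{CDG}: take a chain, the directed triangle, and $D$.

\section{Discussion}

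The two tractability theorems of~\cite{CDG} depend on the outer loop of SAC in
different ways. For majority operations, the worst-case number of rounds is
governed by the size of the universe, and every positive integer occurs. For
2-semilattice operations, it is at most one or it grows linearly with the
instance. The latter statement classifies operations: when an operation falls
under case (3), we make no claim about each individual language that it
preserves.

We close with two questions that we have not settled. Does the bound
$\lceil d/2\rceil$ remain valid for near-unanimity polymorphisms of higher arity?
And is there a test for the existence of a weak look-ahead map, comparable to
Corollary~\ref{cor:conservative}, for 2-semilattices that are not conservative?

\end{document}
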